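# Augmented Lagrangian method for nonlinear programs over general convex cones: curvature determines the local rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On circular conic programs, the augmented Lagrangian method (ALM) is known to converge linearly under constraint nondegeneracy and second-order sufficiency, with ratio $O(1/\tau)$ in the penalty parameter $\tau$. We determine the closed convex cones for which this statement is true, when the subproblems are minimized exactly near the solution. It holds at a point of the cone if and only if the distance to the cone grows at most quadratically along the lineality space of the tangent cone there. It therefore holds for all hyperbolicity cones and copositive cones. It fails at some points of the $p$-order cones with $1<p<2$, the power cones with a weight below $1/2$, the exponential cone, and the completely positive cones of order at least eight. For products of $p$-order, power and exponential cones, assuming also strict complementarity and a fixed large penalty, we classify every multiplier sequence that starts near the solution. Its error either decays at least linearly, or has the exact order of one of finitely many explicit powers of $1/k$, or has exact order $1/\log k$. A polyhedral test on the constraint Jacobian identifies the slowest order that occurs.

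**Keywords:** Augmented Lagrangian method; non-self-dual cone; exponential cone; hyperbolicity cone; local convergence

**2020 Mathematics Subject Classifications:** 49J52; 65K10; 90C30

## 1. Introduction

We study the nonlinear conic program

$$
(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad G(x)\in K,
$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $K\subset\mathbb R^m$ is any closed convex cone. Equality constraints correspond to a factor $\{0\}$ of $K$.

The basic local theorem on the augmented Lagrangian method of Hestenes [2] and Powell [3] says that constraint nondegeneracy and a second-order sufficient condition give linear convergence with ratio $O(1/\tau)$. It was proved for second-order cones by Liu and Zhang [4], for semidefinite cones by Sun, Sun and Zhang [5], and for circular cones by Lu, Ma, Xue and Chen [1]. Since circular cones need not be self-dual, the authors of [1] proposed to continue with other non-self-dual cones, namely the $p$-order, power and exponential cones.

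The existing general results do not decide these cases. Kanzow and Steck [6] obtain the ratio $O(1/\tau)$ under the strict Robinson constraint qualification, but for $C^2$-cone reducible sets. Fernández and Solodov [7] need no constraint qualification in nonlinear programming, and Hang and Sarabi [8] extend their approach to $C^2$-decomposable functions under a calmness assumption. The frameworks of Rockafellar [9] and of De Marchi and Mehlitz [10] admit every closed convex cone, but their linear rates rest on additional growth or error bound conditions. They do not say for which cones nondegeneracy suffices, or what happens for the other cones.

We answer these questions with one function of the cone. For $y\in K$, let $\omega(t)$ be the largest distance from $K$ reached by a step of length at most $t$ from $y$ within the lineality space of the tangent cone. Our contributions are the following.

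(a) The basic theorem holds for all programs with $G(x_*)=y$ if and only if $\omega(t)=O(t^2)$ (Theorem 4.3). For hyperbolicity cones and copositive cones it holds even under the strict Robinson constraint qualification (Corollary 4.4). This class includes cones that are not $C^2$-cone reducible.

(b) When $\omega$ has order $t^p$ with $1<p<2$, or order $t/\log(1/t)$, we find the sharp worst-case rate (Theorem 4.5). Together with (a), this covers every semialgebraic cone and the exponential cone.

(c) For products of the three families named in [1], and under strict complementarity, we classify the rate of every local multiplier sequence (Theorem 4.6). Slow convergence already occurs in programs with one variable and affine data (Example 4.7).

The table shows the worst case over programs satisfying nondegeneracy and second-order sufficiency, for a fixed large $\tau$.

| Cone | Worst $\omega(t)$ | Multiplier error after $k$ steps |
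|---|---|---|
| $C^2$-cone reducible, hyperbolicity, copositive | $O(t^2)$ | linear, ratio $O(1/\tau)$ |
| $p$-order, $1<p<2$ | $t^p$ | $k^{-(p-1)/(2-p)}$ |
| power, smallest weight $a<1/2$ | $t^{1/(1-a)}$ | $k^{-a/(1-2a)}$ |
| exponential | $t/\log(1/t)$ | $1/\log k$ |
| completely positive, order $\ge8$ | at least $t^{4/3}$ | no better than $k^{-1/2}$ |

Several earlier ideas are close to ours. For convex programs, ALM is a proximal point method on the dual [11], and growth conditions give upper bounds on its rate [12]. Sharp facial error bounds for the exponential, $p$-order and power cones are due to Lindstrom, Lourenço and Pong [13,14] and Lin et al. [15]. The moduli in Lemma 2.5 are dual counterparts of their Hölder and logarithmic bounds. Such bounds yield rates for projection methods on feasibility problems [16]. Ding, Lu and Yang [17] use a quadratic facial bound, with strict complementarity, as a sufficient condition for linear convergence of splitting methods on convex conic programs. Here the programs may be nonconvex, the geometric condition is also necessary, and the rates are bounded from both sides.

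Section 2 computes $\omega$ for the cones above. Section 3 derives the inequalities satisfied by one ALM step. The convergence theorems are proved in Section 4, and Section 5 discusses their scope.

### 1.1. Notations

We write $Q^*$ for the dual of a cone $Q$, $\Pi_Q$ for the projection onto $Q$, and $\mathcal T_K(y)$ for the tangent cone. The unit coordinate vectors are $e_i$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\tau$. The symbol $\asymp$ means that the ratio of two quantities stays between positive constants in the limit considered.

The Lagrangian and the augmented Lagrangian of (P) are

$$
\mathfrak L(x,\Gamma):=f(x)-\langle\Gamma,G(x)\rangle,\qquad
\mathfrak L_\tau(x,\Gamma):=f(x)+\frac{\|\Pi_{K^*}(\Gamma-\tau G(x))\|^2-\|\Gamma\|^2}{2\tau}.
$$

Throughout, $(x_*,\Gamma_*)$ is a KKT pair. With $y:=G(x_*)$ and $A:=\mathcal JG(x_*)$, this means

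$$
\nabla f(x_*)=A^T\Gamma_*,\qquad y\in K,\qquad \Gamma_*\in K^*,\qquad\langle\Gamma_*,y\rangle=0 .
$$

An *ALM step* from $\Gamma$ is any pair

$$
x^+\in\operatorname*{argmin}_{\|x-x_*\|\le\epsilon}\mathfrak L_\tau(x,\Gamma),\qquad
\Gamma^+=\Pi_{K^*}(\Gamma-\tau G(x^+)).\tag{1}
$$

Repeating it gives an *ALM sequence* $(x^k,\Gamma^k)$. We put $v^k:=\Gamma^k-\Gamma_*$ and $r_k:=\|v^k\|$. We say that *the linear estimate holds* if there are $\epsilon,\delta,\tau_1,\rho>0$ such that every step with $\tau\ge\tau_1$ and $\|\Gamma-\Gamma_*\|\le\delta$ satisfies

$$
\|x^+-x_*\|+\|\Gamma^+-\Gamma_*\|\le\frac\rho\tau\,\|\Gamma-\Gamma_*\|.\tag{2}
$$

## 2. Preliminaries

### 2.1. The curvature modulus

Fix $y\in K$ and set

$$
F:=K^*\cap y^\perp,\qquad S:=\operatorname{span}F,\qquad L:=S^\perp .
$$

Since $\mathcal T_K(y)=F^*$, the subspace $L$ is the lineality space of $\mathcal T_K(y)$. It contains $y$.

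**Definition 2.1 (Curvature modulus).** Let

$$
\omega(t):=\max\{\operatorname{dist}(y+w,K):w\in L,\ \|w\|\le t\},
$$

$$
\mathcal P:=\{w\in\mathbb R^m:\operatorname{dist}(y+tw,K)=O(t^2)\text{ as }t\downarrow0\}.
$$

The cone $K$ has *finite curvature at $y$* if $\omega(t)=O(t^2)$ as $t\downarrow0$.

Membership in $\mathcal P$ is a weak form of parabolic derivability; see [18].

**Lemma 2.2 (Elementary estimates).**

(a) *If $Q$ is the convex cone generated by $w_1,\dots,w_N$, there is $C$ such that*
$$\operatorname{dist}(y+w,K)\le\max_i\operatorname{dist}(y+C\|w\|w_i,K)\quad\text{for all }w\in Q.$$
*In particular $\omega(t)=o(t)$, and finite curvature is equivalent to $L\subset\mathcal P$.*

(b) *For $\Xi\in K^*$ and $w\in\mathbb R^m$,*
$$-\langle\Xi,w\rangle\le\langle\Xi,y\rangle+\|\Xi\|\operatorname{dist}(y+w,K).$$

(c) *Suppose $\operatorname{dist}(y+tw,K)=O(t^p)$ as $t\downarrow0$, where $1<p\le2$. Then $\operatorname{dist}(y+tw,K)\le Ct^p$ for all $t>0$, and on each bounded subset of $K^*$,*
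$$[-\langle\Xi,w\rangle]_+^{\,p/(p-1)}\le C\langle\Xi,y\rangle .$$

**Proof.** (a) By Carathéodory's theorem, $w=\sum c_iw_i$ with $c_i\ge0$ and $\sum c_i\le C\|w\|$. Thus $y+w$ is a convex combination of $y$ and the points $y+C\|w\|w_i$, and the distance function is convex. For the last assertions, take a basis of $L$ and its negatives. These are tangent directions, so each satisfies $\operatorname{dist}(y+tw_i,K)=o(t)$.

(b) This follows from $\langle\Xi,\Pi_K(y+w)\rangle\ge0$.

(c) The first assertion follows from $\operatorname{dist}(y+tw,K)\le t\|w\|$. By (b), $-\langle\Xi,w\rangle\le\langle\Xi,y\rangle/t+Ct^{p-1}$. Take $t=\langle\Xi,y\rangle^{1/p}$, or let $t\downarrow0$ if this number is zero. ■

### 2.2. Cones of finite curvature

The cone $K$ is *$C^2$-cone reducible* if near each $y\in K$ it equals $\Theta^{-1}(Q)$, where $Q$ is a closed convex cone and $\Theta$ is a $C^2$ submersion with $\Theta(y)=0$ [19]. Polyhedral, circular and semidefinite cones are examples, as are the $p$-order cones with $p\ge2$.

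A homogeneous polynomial $h$ is *hyperbolic* in direction $e$ if $h(e)\neq0$ and $s\mapsto h(z-se)$ has only real roots for each $z$. If $\lambda(z)$ is the smallest root, the *hyperbolicity cone* is $\{z:\lambda(z)\ge0\}$. These cones include all spectrahedral cones and all homogeneous cones [23].

We use three published facts.

- The function $\lambda$ is concave (Gårding [20]).
- If a monic polynomial has only real roots and its coefficients are real analytic in one parameter, then its roots can be chosen real analytic in that parameter (Rellich's theorem; see [21]).
- If a quadratic function $\chi$ has a nonempty zero set $Z$ in a polytope, then $\operatorname{dist}(a,Z)^2\le C|\chi(a)|$ on that polytope (Luo and Sturm [22]).

**Lemma 2.3 (Cones with $\mathcal P=\mathcal T_K(y)$).** *Let $K$ be a finite product of $C^2$-cone reducible cones, hyperbolicity cones and cones of copositive matrices. Then $\mathcal P=\mathcal T_K(y)$ at every $y\in K$.*

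**Proof.** Clearly $\mathcal P\subset\mathcal T_K(y)$. For the converse it suffices to treat one factor and a boundary point $y$. Let $w\in\mathcal T_K(y)$.

If $K$ is reducible, then $\mathcal J\Theta(y)w\in Q$, so $\operatorname{dist}(\Theta(y+tw),Q)=O(t^2)$. Since $\Theta$ is a submersion, $w\in\mathcal P$.

If $K$ is a hyperbolicity cone, Rellich's theorem gives $\lambda(y+tw)=at+O(t^2)$ as $t\downarrow0$. The concave function $\lambda$ is locally Lipschitz and $w$ is tangent, so $a\ge0$. Since $\lambda(z+se)=\lambda(z)+s$, we obtain $y+tw+Ct^2e\in K$.

If $K$ is the copositive cone, let $Z$ be the zero set of $a\mapsto a^Tya$ on the standard simplex. Tangency gives $a^Twa\ge0$ on $Z$. Hence, on the simplex,

$$
a^T(y+tw)a\ge c\operatorname{dist}(a,Z)^2-Ct\operatorname{dist}(a,Z)\ge-C't^2 .
$$

Adding $C't^2$ to every entry of $y+tw$ makes it copositive. ■

**Remark 2.1.** Hyperbolicity cones need not be reducible. The Vinberg cone

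$$\{z\in\mathbb R^5:z_1,z_2,z_3\ge0,\ z_1z_2\ge z_4^2,\ z_1z_3\ge z_5^2\}$$

is spectrahedral. Near $(0,1,1,0,0)$ it is given by $z_1\ge\max\{z_4^2/z_2,\,z_5^2/z_3\}$. Its tangent cone there is a half-space, so reducibility would force a $C^2$ boundary nearby, which it does not have.

### 2.3. The $p$-order, power and exponential cones

Let $1<p<\infty$, $l\ge2$ and $l'\ge1$, and let the weights $\alpha_1,\dots,\alpha_l>0$ have sum one. Define

$$
\begin{aligned}
K_p&:=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^l:\|\bar z\|_p\le z_0\},\\
K_\alpha&:=\{(z',z'')\in\mathbb R^l_+\times\mathbb R^{l'}:\|z''\|\le\textstyle\prod_i (z_i')^{\alpha_i}\},\\
K_{\exp}&:=\{z\in\mathbb R^3:z_2>0,\ z_2\exp(z_1/z_2)\le z_3\}\cup(\mathbb R_-\times\{0\}\times\mathbb R_+).
\end{aligned}
$$

Their duals are $K_p^*=K_{p/(p-1)}$ and (see [13,15])

$$
\begin{aligned}
K_\alpha^*&=\{(\xi',\xi'')\in\mathbb R^l_+\times\mathbb R^{l'}:\|\xi''\|\le\textstyle\prod_i(\xi_i'/\alpha_i)^{\alpha_i}\},\\
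K_{\exp}^*&=\{\xi:\xi_1<0,\ -\xi_1\exp(\xi_2/\xi_1-1)\le\xi_3\}\cup(\{0\}\times\mathbb R_+^2).
\end{aligned}
$$

**Definition 2.4 (Singular points).** A point $y$ of one of these cones is *singular* in the following cases.

(i) $K=K_p$ with $p<2$, and $y=(\|\bar y\|_p,\bar y)\ne0$ has a zero entry. The *singular coordinates* are those in which $y$ vanishes.

(ii) $K=K_\alpha$, $y=(y',0)$, and $\sigma:=\sum_{i:\,y_i'=0}\alpha_i$ lies in $(1/2,1)$. The singular coordinates are those of the second block. We put $p:=1/\sigma$.

(iii) $K=K_{\exp}$ and $y=(0,0,y_3)$ with $y_3>0$. The first coordinate is singular.

The *order* of the singular coordinates is $q:=p/(p-1)\in(2,\infty)$ in (i) and (ii), and $q:=\infty$ in (iii). We define the polyhedral cone

$$
E:=\begin{cases}S+\operatorname{span}\{e_i:i\text{ singular}\}&\text{in (i) and (ii)},\\ S+\mathbb R_+(-e_1)&\text{in (iii)}.\end{cases}
$$

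At a point of finite curvature of any cone, we put $E:=S$ and call no coordinate singular.

Write $w_{\rm s}$ for the vector of singular coordinates of $w$. Put $\varphi_q(s):=s^q$ for $q<\infty$ and $\varphi_\infty(s):=\exp(-\kappa/s)$, with $\varphi_\infty(0):=0$. The constant $\kappa>0$ is supplied by the next lemma.

**Lemma 2.5 (Geometry of the three families).** *The cones $K_p$, $K_\alpha$ and $K_{\exp}$ have finite curvature at every nonsingular point. At a singular point the following hold.*

(a) *$\omega(t)\asymp t^p$ in cases (i) and (ii), and $\omega(t)\asymp t/\log(1/t)$ in case (iii).*

(b) *$e_i\in L$ for each singular coordinate $i$. Moreover $E\subset y^\perp$ and $E^*\subset\mathcal P\cap L$.*

(c) *If $\Gamma_*\in\operatorname{ri}F$, there are $C,\kappa>0$ such that $\operatorname{dist}(\Gamma_*+w,K^*)\le C\varphi_q(\|w_{\rm s}\|)$ for all small $w\in E$.*

**Proof.** Finite curvature is clear at interior points, at the origin (where $L=\{0\}$), and wherever the boundary is a $C^2$ hypersurface. We examine the remaining points. At singular points, $y$ vanishes in the singular coordinates, so $E\subset y^\perp$. Also $E^*\subset L$, because $S\subset E$. In each case below, $L$ is generated by $E^*$ and the vectors $\pm e_i$ with $i$ singular. By Lemma 2.2(a), it suffices to estimate distances in those directions.

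*The $p$-order cone.* Only case (i) remains. By the equality case of Hölder's inequality, $F$ is the ray spanned by $\Gamma^\circ:=(1,-\nabla\|\cdot\|_p(\bar y))$, whose singular coordinates vanish. Hence $E^*=\{w\in L:w_{\rm s}=0\}$. This subspace lies in $\mathcal P$, because the norm is $C^2$ near $\bar y$ in the other coordinates. For singular $i$,

$$
\operatorname{dist}(y\pm te_i,K)\asymp(\|\bar y\|_p^p+t^p)^{1/p}-\|\bar y\|_p\asymp t^p .
$$

In (c), $\Gamma_*+w$ is the sum of $s\Gamma^\circ$ and the singular part of $w$, with $s$ bounded away from zero. Adding $(s^q+\|w_{\rm s}\|_q^q)^{1/q}-s=O(\|w_{\rm s}\|^q)$ to the first entry gives a point of $K^*$.

*The power cone.* The remaining points are $y=(y',0)\neq0$ with $I:=\{i:y_i'=0\}$ nonempty. Here $F$ is the nonnegative orthant of the coordinates in $I$. Small changes of $y_i'$ with $i\notin I$ stay in $K$.

Let $e_i$ belong to the second block, and put $D:=\operatorname{dist}(y\pm te_i,K)$. Raising the entries in $I$ to $Ct^{1/\sigma}$ gives a point of $K$, so $D=O(t^{1/\sigma})=o(t)$. The nearest point of $K$ has second block of norm at least $t/2$ and entries in $I$ at most $D$. Thus $t\le CD^\sigma$, and $D\asymp t^{1/\sigma}$. This proves finite curvature for $\sigma\le1/2$, and (a) and (b) for $\sigma>1/2$.

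In (c), the entries of $\Gamma_*+w$ in $I$ are bounded away from zero. Setting the other entries of the first block equal to $C\|w_{\rm s}\|^{1/(1-\sigma)}$ gives a point of $K^*$, and $1/(1-\sigma)=q$.

*The exponential cone.* The remaining points are $y=(y_1,0,y_3)\ne0$. If $y_3=0$, then $F=\{0\}\times\mathbb R^2_+$ and $L=\mathbb Re_1$. If $y_3>0$, then $F=\mathbb R_+e_2$ and $L=\operatorname{span}\{e_1,e_3\}$. In either case, $\omega$ vanishes near zero when $y_1<0$.

In case (iii), $E^*=\mathbb R_-\times\{0\}\times\mathbb R$, and small steps in these directions stay in $K$. Let $D:=\operatorname{dist}(y+te_1,K)$. For small $t$, the point $(t,\,2t/\log(1/t),\,y_3)$ lies in $K$, so $D\le2t/\log(1/t)$. The nearest point $z\in K$ then satisfies $z_1\ge t/2$, $0<z_2\le D$ and $z_3\le2y_3$. Therefore

$$
t/2\le z_2\log(2y_3/z_2)\le D\log(2y_3/D),
$$

which forces $D\ge t/(4\log(1/t))$ for small $t$.

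For (c), write $\Gamma_*=2\kappa e_2$. Then $\Gamma_*+w=(w_1,\xi_2,0)$ with $w_1\le0$ and $\xi_2\ge\kappa$. Replacing the last entry by $\varphi_\infty(|w_1|)$ gives a point of $K^*$. ■

### 2.4. Two further cones of infinite curvature

Finite curvature need not pass to the dual cone. The next lemma concerns the duals of the positive semidefinite Hankel cone and of the copositive cone, both of which are covered by Lemma 2.3.

**Lemma 2.6 (Nonnegative polynomials and completely positive matrices).**

(a) *For the cone of nonnegative polynomials in $s\in\mathbb R$ of degree at most $2\nu$, with $\nu\ge2$, we have $\omega(t)\asymp t^{2\nu/(2\nu-1)}$ at $y=s^{2\nu}$.*

(b) *The cone of completely positive matrices of any order at least eight has a point at which $\omega(t)\ge ct^{4/3}$ for small $t$.*

**Proof.** (a) For $1\le j\le2\nu$ and small $t$, we have $s^{2\nu}\pm ts^j\ge-Ct^{2\nu/(2\nu-1)}$ on $\mathbb R$. Evaluation at zero belongs to $F$. Hence $L=\{w:w(0)=0\}$, and the upper bound follows. For the lower bound, evaluate $s^{2\nu}-ts$ at $s=(t/2)^{1/(2\nu-1)}$.

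(b) We treat order eight; padding with zeros gives the other orders. Let

$$\mathcal E:=\{\{1,6\},\{2,7\},\{3,8\},\{6,8\},\{7,8\}\},\qquad a:=e_1+e_2+2e_3,\qquad a':=a+e_4+e_5,$$

and

$$
y:=aa^T+a'a'^T+\sum_{\{i,j\}\in\mathcal E}(e_i+e_j)(e_i+e_j)^T .
$$

If a copositive form vanishes at a nonnegative vector, its principal submatrix on the support is positive semidefinite and annihilates that vector. So for $B\in F$, the leading $5\times5$ block is the Gram matrix of vectors $b_i$ with $b_1+b_2+2b_3=0$. Also $B_{ii}=B_{jj}$ for $\{i,j\}\in\mathcal E$, which gives $\|b_1\|=\|b_2\|=\|b_3\|$. Thus $b_1=b_2$ and $B_{14}=B_{24}$. The symmetric matrix $w$ defined by $\langle w,B\rangle=B_{24}-B_{14}$ therefore lies in $L$.

For small $s>0$, let the leading $5\times5$ block of $B(s)$ be the Gram matrix of

$$
(\cos s,\sin s),\quad(\cos s,-\sin s),\quad(-\cos s,0),\quad(0,1),\quad(0,-1).
$$

Put $B_{66}=B_{77}=B_{88}=1$ and $B_{ij}=-\sqrt{B_{ii}B_{jj}}$ for $\{i,j\}\in\mathcal E$. Set all remaining entries equal to one.

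We show that $B(s)$ is copositive by the argument of Motzkin and Straus [24]. Form the graph consisting of the complete graph on $\{1,\dots,5\}$ and the edges $\mathcal E$. If $i,j$ are nonadjacent, the form is concave along $e_i-e_j$. So a minimizer on the simplex with smallest support is supported on a clique. The maximal cliques are $\{1,\dots,5\}$ and the edges in $\mathcal E$, and the corresponding blocks are positive semidefinite.

Finally, $\langle B(s),y\rangle=(1-\cos s)^2$ and $\langle B(s),w\rangle=-2\sin s$. Lemma 2.2(b) with $s=t^{1/3}$ gives $\operatorname{dist}(y+tw,K)\ge ct^{4/3}$. ■

## 3. Properties of augmented Lagrangian function

From now on, $F,S,L,\mathcal P$ and $\omega$ refer to $y=G(x_*)$. We use the following assumptions.

**(A1)** *Constraint nondegeneracy:* $A\mathbb R^n+L=\mathbb R^m$. Equivalently, $\ker A^T\cap S=\{0\}$.

**(A2)** *Second-order sufficient condition:* for every $d\neq0$,

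$$
d^T\nabla^2_{xx}\mathfrak L(x_*,\Gamma_*)d+\Sigma(Ad)>0,\qquad
\Sigma(w):=\liminf_{\substack{t\downarrow0,\ w'\to w\\ y+tw'\in K}}\frac{2\langle\Gamma_*,w'\rangle}{t}\in[0,+\infty].
$$

**(A3)** *Strict complementarity:* $\Gamma_*\in\operatorname{ri}F$.

**Remark 3.1.** The function $\Sigma$ is the second subderivative of the indicator of $K$. It equals $+\infty$ outside $\mathcal T_K(y)\cap\Gamma_*^\perp$, so (A2) tests only critical directions. For circular cones, (A2) follows from the strong second-order condition of [1]. Indeed, on a block where $y$ and $\Gamma_*$ are both nonzero, $\Gamma_*=\sigma\mathcal Hy$ with $\sigma>0$ and $\mathcal H=\operatorname{diag}(\tan^2\theta,-I)$. Since $z^T\mathcal Hz\ge0$ on the cone and $y^T\mathcal Hy=0$, this block contributes at least $-\sigma w^T\mathcal Hw$ to $\Sigma(w)$. That is the curvature term of [1].

For $z\in K$, put

$$
\Phi(x,z):=f(x)-f(x_*)-\langle\Gamma_*,G(x)-z\rangle=\mathfrak L(x,\Gamma_*)-\mathfrak L(x_*,\Gamma_*)+\langle\Gamma_*,z\rangle .
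$$

Growth estimates of the following kind are standard; compare [10,18].

**Lemma 3.1 (Second-order growth).** *Under* (A2) *there are $\epsilon,\eta>0$ and $\tau_0\ge1$ such that*

$$
\Phi(x,z)+\frac{\tau_0}2\|G(x)-z\|^2\ge\eta\|x-x_*\|^2\quad\text{for }\|x-x_*\|\le\epsilon,\ z\in K.\tag{3}
$$

**Proof.** Otherwise there are $x_j\to x_*$ and $z_j\in K$ such that, with $t_j:=\|x_j-x_*\|$,

$$\Phi(x_j,z_j)+\tfrac j2\|G(x_j)-z_j\|^2<t_j^2/j.$$

Since $\Phi(x_j,z_j)\ge-Ct_j^2$, we have $t_j>0$ and $G(x_j)-z_j=o(t_j)$. Along a subsequence, $(x_j-x_*)/t_j\to d\ne0$, and then $(z_j-y)/t_j\to Ad$. Dividing by $t_j^2/2$ and passing to the limit contradicts (A2). ■

By the Moreau decomposition,

$$
\mathfrak L_\tau(x,\Gamma)-f(x_*)=\min_{z\in K}\Big\{\Phi(x,z)-\langle\Gamma-\Gamma_*,G(x)-z\rangle+\frac\tau2\|G(x)-z\|^2\Big\}.\tag{4}
$$

For a step (1), let $z:=\Pi_K(G(x^+)-\Gamma/\tau)$ be the minimizer in (4) at $x=x^+$, and write

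$$
d:=x^+-x_*,\quad u:=G(x^+)-z,\quad v:=\Gamma-\Gamma_*,\quad v^+:=\Gamma^+-\Gamma_*,\quad\gamma:=\langle\Gamma_*,z\rangle\ge0 .
$$

Then $v^+=v-\tau u$ and $\langle\Gamma^+,z\rangle=0$. Finally, for $\Gamma_*+g\in K^*$ define

$$
\Psi(g):=\|A^Tg\|^2+\langle g,y\rangle .
$$

Both terms are nonnegative. They measure how far $\Gamma_*+g$ is from satisfying stationarity and complementarity at $x_*$.

The next lemma takes the place of a formula for the derivative of the projection. Inequality (6) will give our upper bounds on the error, and (7) the lower bounds for individual sequences.

**Lemma 3.2 (Inequalities for one step).** *Suppose* (A2) *holds, and take $\epsilon$ from Lemma 3.1. There are $\delta\in(0,1/5]$, $\tau_1\ge1$ and $C_0>0$ such that every step with $\tau\ge\tau_1$ and $\|v\|\le\delta$ satisfies $\|d\|<\epsilon$ and, with $\Delta:=\|v\|^2-\|v^+\|^2$,*

$$
\|A^Tv^+\|\le C_0\|d\|,\qquad\langle v^+,y\rangle\le\langle v^+,u\rangle+C_0\|d\|^2,\tag{5}
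$$

$$
\tau\big(\|d\|^2+\gamma+\Psi(v^+)\big)\le C_0\Delta,\tag{6}
$$

$$
\langle g,v-v^+\rangle\le\tau\Psi(g)+C_0\Delta\quad\text{whenever }\Gamma_*+g\in K^*,\ \|g\|\le1 .\tag{7}
$$

**Proof.** The expression in braces in (4) vanishes at $(x_*,y)$, so it is nonpositive at $(x^+,z)$. By (3),

$$
\eta\|d\|^2+\frac{\tau-\tau_0}2\|u\|^2\le\langle v,u\rangle.\tag{8}
$$

For $\tau\ge2\tau_0$ this gives $\tau\|u\|\le4\|v\|$, $\|v^+\|\le5\delta\le1$ and $\eta\|d\|^2\le4\delta^2$. Choose $\delta$ with $4\delta^2<\eta\epsilon^2$. Then $x^+$ is an interior minimizer, so $\nabla_x\mathfrak L(x^+,\Gamma^+)=0$. Equivalently,

$$
\mathcal JG(x^+)^Tv^+=\nabla_x\mathfrak L(x^+,\Gamma_*)=O(\|d\|).
$$

By Taylor's formula there is $M$, independent of the step, such that

$$\|A^Tv^+\|\le M\|d\|,\qquad|\langle v^+,G(x^+)-y\rangle|\le M\|d\|^2.$$

Since $\langle v^+,z\rangle=-\gamma$, it follows that

$$
\langle v^+,u\rangle\ge\langle v^+,y\rangle+\gamma-M\|d\|^2 .\tag{9}
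$$

This proves (5). Next,

$$\Delta/\tau=2\langle v,u\rangle-\tau\|u\|^2=2\langle v^+,u\rangle+\tau\|u\|^2.$$

Thus (8) and (9) give, respectively,

$$
\Delta/\tau\ge2\eta\|d\|^2-\tau_0\|u\|^2,\qquad
\Delta/\tau\ge2\langle v^+,y\rangle+2\gamma-2M\|d\|^2+\tau\|u\|^2 .
$$

Multiply the first inequality by $\mu:=(M+1)/\eta$ and add the second. For $\tau\ge\tau_1:=\max\{2,\mu\}\tau_0$, we obtain

$$
(1+\mu)\Delta/\tau\ge2\big(\|d\|^2+\gamma+\langle v^+,y\rangle\big).
$$

Together with (5), this proves (6).

If $\Gamma_*+g\in K^*$, then $-\langle g,z\rangle\le\gamma$. For $\|g\|\le1$, therefore,

$$
\langle g,u\rangle\le\langle g,y\rangle+\|A^Tg\|\|d\|+C\|d\|^2+\gamma\le\Psi(g)+C\|d\|^2+\gamma .
$$

Multiplying by $\tau$, using (6) and enlarging $C_0$ gives (7). ■

We call an ALM sequence *local* if it uses this $\epsilon$ and a fixed $\tau\ge\tau_1$, and has $r_0\le\delta$. By (6), $r_k$ is then nonincreasing, so Lemma 3.2 applies at every step. Moreover,

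$$
\tau\sum_{k'>k}\Psi(v^{k'})\le C_0r_k^2 .\tag{10}
$$

In particular, the numbers $\Psi(v^k)$ with $k\geq1$ are bounded by $C_0$.

**Lemma 3.3 (From growth to decay).** *Suppose* (A2) *holds and a local sequence satisfies $r_k^q\le C\Psi(v^k)$ for all $k>k_0$, where $2\le q<\infty$. If $q=2$, then $r_{k+1}\le(1+c\tau)^{-1/2}r_k$ for $k\ge k_0$. If $q>2$, then*

$$
r_{k_0+k}\le\max\{2^{-k/2}r_{k_0},\ C(\tau k)^{-1/(q-2)}\}\quad\text{for }k\ge1.
$$

**Proof.** By (6), $r_{k+1}^2+c\tau r_{k+1}^q\le r_k^2$. This settles $q=2$. Let $q>2$. If $r_{k+1}>r_k/2$, the convexity of $s\mapsto s^{1-q/2}$ gives

$$
r_{k+1}^{2-q}-r_k^{2-q}\ge(q/2-1)\,r_k^{-q}(r_k^2-r_{k+1}^2)\ge c\tau .
$$

Among $k$ consecutive steps, either at least half are of this kind or at least half reduce the error by a factor of two. ■

## 4. Local convergence analysis

### 4.1. The cones with a linear rate

**Theorem 4.1 (Sufficient condition for the linear estimate).** *The linear estimate (2) holds if* (A2) *is satisfied and*

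$$
A\mathbb R^n+(\mathcal P\cap\Gamma_*^\perp)=\mathbb R^m .\tag{11}
$$

**Proof.** Apply (11) to the vectors $\pm e_i$ and take nonnegative combinations. By Lemma 2.2(a) and (c), each $b\in\mathbb R^m$ then admits $d_b$ such that $w_b:=Ad_b-b$ satisfies

$$
\|d_b\|\le C\|b\|,\qquad\langle\Gamma_*,w_b\rangle=0,\qquad\operatorname{dist}(y+w_b,K)\le C\|b\|^2 .\tag{12}
$$

Consider a step as in Lemma 3.2. Since $\|v^+\|\le\|v\|$, we have $\|u\|\le2\|v\|/\tau$. It therefore suffices to bound $\|d\|$ and $\|v^+\|$ by $C\|u\|$.

Decrease $\delta$ so that $\|d_u\|\le\epsilon$. Put $x':=x_*+d_u$, $z':=\Pi_K(y+w_u)$ and $u':=G(x')-z'$. By (12),

$$\|u'-u\|\le C\|u\|^2,\qquad\Phi(x',z')\le C\|u\|^2.$$

Compare $(x^+,z)$ with $(x',z')$ in (4). Using $\tau\|u\|^2\le1$, we find

$$
\Phi(x^+,z)\le\Phi(x',z')-\langle v^+,u'-u\rangle+\frac\tau2\|u'-u\|^2\le C\|u\|^2 .
$$

Now (3) gives $\|d\|\le C\|u\|$.

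Next apply Lemma 2.2(b) to $\Gamma^+$ and $w_b$. With (12) and (5), this yields

$$
\langle v^+,b\rangle\le\langle v^+,y\rangle+\langle A^Tv^+,d_b\rangle+C\|b\|^2\le\langle v^+,u\rangle+C(\|u\|^2+\|b\|^2).
$$

Taking $b=u+sv^+$ gives $s\|v^+\|^2\le C'(\|u\|^2+s^2\|v^+\|^2)$ for all $s>0$. The choice $s=1/(2C')$ shows that $\|v^+\|\le2C'\|u\|$. ■

For the converse, suppose that $K$ does not have finite curvature at $y$. Then $F\ne\{0\}$, and $\omega(t)>0$ for all $t>0$. Choose $\Gamma_*\in\operatorname{ri}F$, scaled so that $\Gamma_*+\xi\in F$ for all $\xi\in S$ with $\|\xi\|\le1$. Consider the program

$$
\min_{x\in S}\ \langle\Gamma_*,x\rangle+\tfrac12\|x\|^2\quad\text{s.t.}\quad y+x\in K.\tag{13}
$$

Its KKT pair $(0,\Gamma_*)$ satisfies (A1)–(A3). The Hessian of the Lagrangian is the identity, so the strong form of the second-order condition holds as well.

**Theorem 4.2 (Lower bound for every penalty schedule).** *For program (13) and each $t>0$ with $\omega(t)/t\le\epsilon$, there is $\Gamma^0\in K^*$ with $r_0=\omega(t)/t$ such that, for any positive penalties $\tau^{(0)},\tau^{(1)},\dots$,*

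$$
r_k\ge\frac{\omega(t)}{2t}\qquad\text{whenever}\qquad\sum_{j<k}\tau^{(j)}\le\frac{\omega(t)}{8t^2}.
$$

**Proof.** Recall that $\operatorname{dist}(z,K)=\max\{-\langle\Xi,z\rangle:\Xi\in K^*,\ \|\Xi\|\le1\}$. Hence there are such a $\Xi$ and a $w\in L$ with $\|w\|\le t$ and $\omega(t)=-\langle\Xi,y+w\rangle$. It follows that

$$\langle\Xi,y\rangle+\omega(t)\le t\|\Pi_L\Xi\|.$$

Put $s:=\omega(t)/(t\|\Pi_L\Xi\|)\in(0,1]$ and $g:=s\Pi_L\Xi$. Since $y\in L$,

$$
\|g\|=\omega(t)/t,\qquad\langle g,y\rangle\le\omega(t),\qquad\Gamma_*+g=(\Gamma_*-s\Pi_S\Xi)+s\Xi\in K^* .
$$

Take $\Gamma^0:=\Gamma_*+g$, and first minimize the strongly convex subproblems over all of $S$. Stationarity gives $x^+=\Pi_Sv^+$. Thus

$$\langle v^+,u\rangle=\langle v^+,y\rangle+\|x^+\|^2+\gamma\ge\gamma,$$

and so $\Delta\ge2\tau\gamma\geq0$. In particular $\|x^k\|\le r_0\le\epsilon$, and the iterates coincide with those of (1).

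Since $g\perp S$, we have $\langle g,u\rangle\le\langle g,y\rangle+\gamma$. This gives the proximal point inequality

$$
\|v^+-g\|^2-\|v-g\|^2=2\tau\langle g,u\rangle-\Delta\le2\tau\omega(t).
$$

Summing from $v^0=g$ yields $\|v^k-g\|^2\le2\omega(t)\sum_{j<k}\tau^{(j)}\le\|g\|^2/4$. ■

**Theorem 4.3 (Characterization of the linear rate).** *Let $K$ be a closed convex cone and $y\in K$. The following are equivalent.*

(a) *$K$ has finite curvature at $y$.*

(b) *For every program* (P) *and every KKT pair with $G(x_*)=y$ that satisfies* (A1) *and* (A2)*, the linear estimate (2) holds.*

(c) *For every such program and pair with $f$ strongly convex quadratic, $G$ affine and* (A3) *satisfied, there are $\epsilon,\delta>0$, an integer $k$ and penalties $\tau^{(0)},\dots,\tau^{(k-1)}>0$ such that $r_k<r_0/2$ whenever $0<r_0\le\delta$.*

**Proof.** Under (a), $L\subset\mathcal P\cap\Gamma_*^\perp$. So (A1) implies (11), and Theorem 4.1 gives (b). Statement (b) implies (c) with $k=1$.

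If (a) fails, there are $t_j\downarrow0$ with $\omega(t_j)/t_j^2\to\infty$, while $\omega(t_j)/t_j\to0$ by Lemma 2.2(a). Theorem 4.2 then shows that (13) violates (c). ■

**Corollary 4.4 (Particular cones).**

(a) *Let $K$ be a finite product of $C^2$-cone reducible cones, hyperbolicity cones and copositive cones. Then the linear estimate follows from* (A2) *and the strict Robinson constraint qualification*
$$A\mathbb R^n+(\mathcal T_K(y)\cap\Gamma_*^\perp)=\mathbb R^m.$$
*In particular, it follows from* (A1) *and* (A2).

(b) *Conditions* (A1)–(A3) *do not imply the linear estimate for any of the following cones: $K_p$ with $1<p<2$; $K_\alpha$ with $\alpha\ne(1/2,1/2)$; $K_{\exp}$; and the cones in Lemma 2.6.*

**Proof.** Part (a) combines Lemma 2.3 and Theorem 4.1. Part (b) follows from Lemmas 2.5 and 2.6 and Theorem 4.3. Here $K_\alpha$ has a singular point exactly when some weight is below $1/2$, that is, when $\alpha\ne(1/2,1/2)$. ■

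### 4.2. Sharp sublinear rates

For $T>1$ define

$$
R_q(T):=T^{-1/(q-2)}\quad(2<q<\infty),\qquad R_\infty(T):=1/\log T .
$$

For small $t>0$ define $\omega_q(t):=t^{q/(q-1)}$ when $q<\infty$, and $\omega_\infty(t):=t/\log(1/t)$. If $q=p/(p-1)$, then $\omega_q(t)=t^p$ and $1/(q-2)=(p-1)/(2-p)$.

**Theorem 4.5 (Worst-case rates).** *Under* (A1) *and* (A2)*, every local sequence converges to $(x_*,\Gamma_*)$, for any closed convex cone $K$. Moreover, let $2<q\le\infty$.*

(a) *If $\omega=O(\omega_q)$, then $r_k\le CR_q(\tau k)$ for all large $k$, uniformly over local sequences with penalty $\tau$.*

(b) *If $\omega\ge c\,\omega_q$ near zero, then for program (13) and any fixed $\tau,\delta>0$,*
$$\sup_{r_0\le\delta}r_k\ge cR_q(\tau k)\quad\text{for all large }k.$$

**Proof.** For $k\ge1$, condition (A1) and $\Pi_L\Gamma_*=0$ give

$$
r_k\le C\big(\|A^Tv^k\|+\|\Pi_L\Gamma^k\|\big).\tag{14}
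$$

By Lemma 2.2(b), $t\|\Pi_L\Gamma^k\|\le\Psi(v^k)+C\omega(t)$ for all $t>0$. Put $t:=(\tau k)^{-1/2}$. By (10), some $j\in\{1,\dots,k\}$ has $\Psi(v^j)\le Ct^2$. Hence

$$
r_k\le r_j\le C\big(t+\omega(t)/t\big).
$$

Thus $r_k\to0$, and $x^k\to x_*$ by (6). The same estimate proves (a) for $q=\infty$.

For $q<\infty$, apply Lemma 2.2(c) to a basis of $L$ and its negatives. With (14), this gives $r_k^q\le C\Psi(v^k)$, and Lemma 3.3 proves (a).

For (b), use Theorem 4.2. When $q<\infty$, put $p:=q/(q-1)$ and take $t=(c/(8\tau k))^{1/(2-p)}$. When $q=\infty$, take $t=(\tau k)^{-2}$. In both cases, for large $k$, we have $\tau k\le\omega(t)/(8t^2)$ and $cR_q(\tau k)\le\omega(t)/t\le\min\{\delta,\epsilon\}$. ■

**Remark 4.1.** If $K$ is semialgebraic, so is $\omega$. Since $\omega(t)=o(t)$, either $\omega(t)=O(t^2)$ or $\omega(t)\asymp t^p$ for a rational $p\in(1,2)$. Theorems 4.3 and 4.5 thus give the worst-case rate at every point of every closed convex semialgebraic cone.

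**Remark 4.2.** Theorem 4.2 also measures the cost of increasing the penalty. For program (13) at a singular point of $K_{\exp}$, halving a small multiplier error $r$ can require a total penalty of at least $\exp(c/r)$.

We now turn from the worst case to individual programs and sequences. Let $K=K_1\times\dots\times K_J$, where each factor is a $p$-order, power or exponential cone, or has finite curvature at its block of $y$. Let $E$ be the product of the cones from Definition 2.4.

Denote by $q(i)$ the order of a singular coordinate $i$. Let $q_1<\dots<q_N$ be the distinct orders, and put $q_0:=2$. Define the nested polyhedral cones

$$
V_j:=\{w\in E\cap\ker A^T:\ w_i=0\text{ for each singular }i\text{ with }q(i)<q_j\},\qquad1\le j\le N .
$$

Thus $V_1=E\cap\ker A^T$. If there are no singular coordinates, then $E=S$, and $E\cap\ker A^T=\{0\}$ under (A1).

**Theorem 4.6 (The rate of every local sequence).** *Let $K$ be such a product, and suppose* (A1)–(A3) *hold.*

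(a) *The linear estimate (2) holds if and only if $E\cap\ker A^T=\{0\}$.*

(b) *For every local sequence, either $r_{k+1}\le(1+c\tau)^{-1/2}r_k$ for all large $k$, or there is $j$ with $V_j\ne\{0\}$ such that*

$$
cR_{q_j}(\tau k)\le r_k\le CR_{q_j}(\tau k)\quad\text{for all large }k.\tag{15}
$$

*The constants $c,C$ depend neither on $\tau$ nor on the sequence.*

(c) *Suppose $E\cap\ker A^T\ne\{0\}$, and let $j_*$ be the largest index with $V_{j_*}\ne\{0\}$. For each $\tau\ge\tau_1$ there is $\delta_\tau>0$ such that (15) holds with $j=j_*$ whenever*
$$0<r_0\le\delta_\tau\quad\text{and}\quad\operatorname{dist}(v^0,V_{j_*})\le r_0/2 .$$

**Proof.** By Lemma 2.5(b), $E^*\subset\mathcal P\cap L$. If $E\cap\ker A^T=\{0\}$, duality of polyhedral cones gives $A\mathbb R^n+E^*=\mathbb R^m$. Theorem 4.1 then yields the linear estimate. The converse in (a) follows from (c).

If there are no singular coordinates, (14) and Lemma 2.2(c) give $r_k^2\le C\Psi(v^k)$, and (b) follows from Lemma 3.3. So assume $N\geq1$. A sequence that reaches $\Gamma_*$ stays there and satisfies the first alternative in (b). In Steps 1–3, fix $j$ and write

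$$V:=V_j,\qquad\varphi:=\varphi_{q_j},\qquad h_k:=\|\Pi_Vv^k\|,$$

using the smallest $\kappa$ among the exponential blocks.

*Step 1: $\Psi$ controls the distance to $V$.* Let $W$ be a finite set generating $E^*$, so that $E=\{v:\langle w,v\rangle\ge0\text{ for }w\in W\}$. Hoffman's bound [25] estimates the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. It gives

$$
\operatorname{dist}(v^k,V)\le C\Big(\|A^Tv^k\|+\sum_{w\in W}[-\langle w,v^k\rangle]_++\sum_{q(i)<q_j}|v_i^k|\Big).
$$

The vectors $w\in W$ and the singular unit vectors lie in $L$, so they are orthogonal to $\Gamma_*$. For $k\geq1$, Lemmas 2.2(c) and 2.5 therefore give

$$[-\langle w,v^k\rangle]_+^2\le C\Psi(v^k),\qquad|v_i^k|^{q(i)}\le C\Psi(v^k)\quad(q(i)<\infty).$$

Since $\Psi(v^k)$ is bounded, we conclude that

$$
\operatorname{dist}(v^k,V_j)^{\,q_{j-1}}\le C\Psi(v^k),\qquad k\ge1.\tag{16}
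$$

*Step 2: motion along $V$ is slow.* Let $w\in V$ be small. On blocks of finite curvature or of order below $q_j$, the vector $\Gamma_*+w$ lies in the dual cone by (A3). On the other blocks, Lemma 2.5(c) applies. Hence $g:=\Pi_{K^*}(\Gamma_*+w)-\Gamma_*$ satisfies

$$\|g\|\le\|w\|,\qquad\|g-w\|\le C\varphi(\|w\|).$$

Since $A^Tw=0$ and $\langle w,y\rangle=0$, it follows that $\Psi(g)\le C\varphi(\|w\|)$. Apply (7), use $\|v-v^+\|\le1\le\tau$, and sum over the steps. For some constant $C_1$,

$$
\langle w,v^k-v^{k'}\rangle\le C_1\tau(k'-k)\varphi(\|w\|)+C_0r_k^2,\qquad k'\ge k.\tag{17}
$$

*Step 3: a component in $V$ persists.* For $0<\theta\le1/2$, put

$$
M:=\frac{4C_0}\theta,\qquad\ell_\theta(r):=\frac{C_0r^2}{C_1\tau\varphi(Mr)} .
$$

Since $q_j>2$, we have $\ell_\theta(r)\to\infty$ as $r\downarrow0$. Suppose that $r:=r_k>0$ is small enough, depending on $\theta$ and $\tau$, and that $h_k\ge\theta r$. Write $\ell:=\ell_\theta(r)\geq4$.

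Insert $w=Mr\,\Pi_Vv^k/h_k$ in (17). We have $\langle w,v^k\rangle=Mrh_k$ and $\langle w,v^{k'}\rangle\le Mrh_{k'}$. Therefore

$$
h_{k'}\ge h_k-\frac{2C_0r}{M}\ge\frac{\theta r}2\qquad\text{for }k\le k'\le k+\ell .
$$

The interval $(k+\ell/2,k+\ell]$ contains at least $\ell/4$ integers. By (10), one of them satisfies

$$\Psi(v^{k'})\le\frac{4C_0r^2}{\tau\ell}=4C_1\varphi(Mr).$$

Since $q_j>q_{j-1}$, inequality (16) gives $\operatorname{dist}(v^{k'},V)=o(r)$. For small $r$, this is at most $\theta r/2\le h_{k'}$. We have thus found $k'$ with

$$
k'-k\ge\tfrac12\ell_\theta(r_k),\qquad r_{k'}\ge\tfrac\theta2r_k,\qquad h_{k'}\ge\tfrac12r_{k'} .\tag{18}
$$

Require $r$ to be small enough for $\theta=1/2$ as well. Because the errors are nonincreasing, (18) can then be repeated indefinitely with $\theta=1/2$. This produces indices $k_0<k_1<\cdots$ with $h_{k_i}\ge r_{k_i}/2>0$ such that, for $k_{i+1}\le k\le k_{i+2}$,

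$$
r_k\ge r_{k_i}/16,\qquad k\ge\tfrac12\ell_{1/2}(r_{k_i}).
$$

The second inequality gives $\tau k\ge c\,r_{k_i}^{\,2-q_j}$ if $q_j<\infty$. If $q_j=\infty$, it gives $\tau k\ge\exp(c/r_{k_i})$ for large $i$. In both cases, the lower bound in (15) follows.

*Step 4: classification.* Consider a local sequence with all $r_k>0$. Call $j$ *active* if

$$\limsup_{k\to\infty}\|\Pi_{V_j}v^k\|/r_k>0.$$

An active index has $V_j\ne\{0\}$. Since $r_k\to0$ by Theorem 4.5, Step 3 gives the lower bound in (15) for every active index.

Let $j$ be the largest active index, or $j=0$ if there is none. If $j<N$, then $j+1$ is not active, so $\operatorname{dist}(v^k,V_{j+1})\ge r_k/2$ for large $k$. By (16), $r_k^{q_j}\le C\Psi(v^k)$. Lemma 3.3 gives the first alternative in (b) when $j=0$, and the upper bound in (15) when $j\ge1$. If $j=N$, the upper bound follows from Theorem 4.5(a), because $\omega=O(\omega_{q_N})$ by Lemma 2.5(a). This proves (b).

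For the starting points in (c), $\|\Pi_{V_{j_*}}v^0\|\ge r_0/2$. When $\delta_\tau$ is small, Step 3 applies with $k=0$ and $\theta=1/2$. It shows that all $r_k$ are positive and that $j_*$ is active. No larger index can be active, which proves (c). ■

The last example shows that the slow rate also affects the primal iterates.

**Example 4.7 (Programs with one variable).** Let $1<p<2$, and consider

$$
\min\ x\quad\text{s.t.}\quad(1+x,1,x)\in K_p,
\qquad\text{and}\qquad
\min\ x\quad\text{s.t.}\quad(x,x,1)\in K_{\exp}.
$$

Their feasible sets are $[0,\infty)$ and $[0,\exp(-1)]$. In both, $x_*=0$. The multipliers are $(1,-1,0)$ and $(0,1,0)$, respectively. In each case $F=\mathbb R_+\Gamma_*$ and $A^T\Gamma_*=1$. Hence (A1) and (A3) hold. The critical cone is $\{0\}$, so (A2) and its strong form hold too.

The cone $E\cap\ker A^T$ contains $(1,-1,-1)$ in the first program and $(-1,1,0)$ in the second. Fix a large $\tau$. By Theorem 4.6(c), on an open set of starting multipliers with $\Gamma_*$ in its closure,

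$$
r_k\asymp k^{-(p-1)/(2-p)}\qquad\text{and}\qquad r_k\asymp1/\log k,
$$

respectively.

In both programs, $A$, $y$ and $\Gamma_*$ form a basis of $\mathbb R^3$. For $k\ge1$, stationarity gives $A^Tv^k=0$, and (6) gives $\langle v^k,y\rangle=O(r_{k-1}^2)$. Thus $|\langle\Gamma_*,v^k\rangle|\asymp r_k$. Also $\langle\Gamma_*,G(x)\rangle=x$, so each step satisfies $x^+=\langle\Gamma_*,u\rangle+\gamma$. Summing and using (6), we obtain

$$
\tau\sum_{k'>k}x^{k'}=\langle\Gamma_*,v^k\rangle+O(r_k^2).
$$

Consequently, $x^k$ is not $o(k^{-1/(2-p)})$ in the first program, and it is not $o(1/(k\log^2k))$ in the second.

## 5. Concluding remarks

The linear convergence theorem of [1] extends exactly to the cones with finite curvature at every point. Neither self-duality nor reducibility is necessary. For the $p$-order, power and exponential cones, nondegeneracy has to be strengthened from $S\cap\ker A^T=\{0\}$ to $E\cap\ker A^T=\{0\}$. Under (A1)–(A3), this stronger condition is necessary and sufficient for the linear estimate, and Theorem 4.6 gives the rates when it fails.

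Our results concern exact minimizers of the localized subproblems (1). They apply to every such minimizer, and we make no claim about its uniqueness or semismoothness. The classification of individual sequences uses strict complementarity, while the upper bounds in Theorems 4.1 and 4.5 do not. We have not decided whether the completely positive cones of orders five, six and seven have finite curvature everywhere.
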